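# Functions of intrinsic volumes identifiable from sections of convex particles, with an application to oriented cylinders

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex particles of unknown and varying shape are scattered in $\mathbb R^d$. They are observed through $k$-dimensional sections parallel to a fixed $p$-dimensional subspace, without matching of particles between sections. We determine all locally bounded Borel functions of the intrinsic volumes whose expected total per unit volume is identifiable. They are the polynomials without constant term of weighted degree at most $k-p+1$, where the $j$th intrinsic volume has weight $d+1-j$. For plane sections of all orientations in space, this leaves the linear combinations of $V$, $V^2$, $V^3$, $S$, $VS$ and $M$, where $V$ is volume, $S$ surface area and $M$ the integral of mean curvature. The answer is the same within every connected open class of convex bodies, however small. We also solve the corresponding problem for oriented cylinders whose convex bases need not be circular.

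**Keywords** Identifiability · Intrinsic volumes · Vertical sections · Inverse problem · Stereology

**Mathematics Subject Classification** 60D05 · 52A22 · 62G05

## 1 Introduction

Wicksell (1925) showed how the size distribution of balls hidden in an opaque medium can be recovered from the circles they leave on a plane section. Most later work on this problem retains his assumption that the shape of the particles is known; see Ohser and Mücklich (2000) and van der Jagt et al. (2023). For banded steel, McGarrity et al. (2014) introduced a model of circular cylinders with vertical axes, cut by a vertical plane. Jongbloed et al. (2021) constructed smooth estimators of the squared radius and volume distributions in that model, and noted that the method extends to other quantities, such as surface area. The profiles in their micrograph are not rectangles, however, and are replaced by bounding boxes before the analysis. This raises the question which quantities are determined by the section, and which only by the assumed shape.

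Stereology has a short list of formulas that hold for all convex shapes. Write $V$, $S$ and $M$ for the volume, surface area and integral of mean curvature of a particle. Plane sections give the totals per unit volume of these three quantities (Baddeley and Jensen 2005), of $V^2$ and $V^3$ (Jensen and Gundersen 1985), and of $VS$ (Jensen 1998; Cruz-Orive 2005). Vertical sections suffice for $V$, $V^2$ and $S$ (Gundersen and Jensen 1985; Baddeley et al. 1986).

Less is known in the opposite direction. Different populations can have identically distributed sections (Mallows and Clark 1970; Moran 1972; Cruz-Orive 1976), but these examples do not say which features such populations must share. Hadwiger's theorem concerns additive functionals, so it does not cover $V^2$ or $VS$. Dare and Kiderlen (2023) show that certain individual intrinsic volumes cannot be recovered from sections containing a fixed subspace.

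In this paper, we prove that the list is complete among locally bounded Borel functions of $(V,S,M)$, as long as particles are not matched between sections. Give $V$, $S$ and $M$ the weights 1, 2 and 3, and let $q$ be the number of arbitrary points through which a section of the design can be laid. The identifiable functions are exactly the linear combinations of monomials of total weight between 1 and $q$.

| Sections in $\mathbb R^3$ | $q$ | Basis of the identifiable functions |
|---|---|---|
| Planes or lines of one fixed orientation | 1 | $V$ |
| Vertical planes, or lines of all orientations | 2 | $V,\ V^2,\ S$ |
| Planes of all orientations | 3 | $V,\ V^2,\ V^3,\ S,\ VS,\ M$ |

Thus plane sections determine the totals of $V^3$ and $VS$, but not those of $S^2$, $VM$ or any nonzero combination of the two. We prove the rule in every dimension and within every connected open class of convex bodies. It therefore persists when the particles are known to be close to balls or to circular cylinders.

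Section 2 describes the model. Section 3 gives the positive half of the result, which follows from classical integral geometry. The converse is our main contribution. In Sect. 4, an identifiable function is shown to be a polynomial. In Sect. 5, the weights are obtained from a determinantal differential equation of the type that describes ranges of Radon transforms (John 1938; Grinberg 1985), applied to bodies with nearly flat faces. There we also describe how the joint distributions of the intrinsic volumes of two indistinguishable populations can differ. Finally, Sect. 6 returns to the oriented cylinder model.

## 2 A model for convex particles of unknown shape

Let $d\ge2$, and let $\mathcal K$ be the space of convex bodies (compact convex sets with interior points) in $\mathbb R^d$, with the Hausdorff metric. By Steiner's formula, the set of points within distance $\rho$ of $K$ has volume $\sum_{m=0}^dW_m(K)\rho^m$. Here $W_m$ is a positive multiple of the $(d-m)$th intrinsic volume, and $W_d$ is constant. Put
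$$W=(W_0,\dots,W_{d-1}).$$
For $d=3$ this is $(V,S,M)$, and for $d=2$ it consists of area and perimeter. The map $W$ is continuous. It is also additive: $W(K\cup K')+W(K\cap K')=W(K)+W(K')$ whenever all four sets are convex bodies.

A multi-index $\alpha=(\alpha_0,\dots,\alpha_{d-1})$, and the monomial $w^\alpha$, have *degree* $|\alpha|=\sum_m\alpha_m$ and *weight* $\|\alpha\|=\sum_m(m+1)\alpha_m$. Define
$$\mathcal P_q=\operatorname{span}\{w^\alpha:1\le\|\alpha\|\le q\}.$$

Fix integers $1\le k\le d-1$ and $0\le p\le k$, and a $p$-dimensional linear subspace $D$. Let $\Pi$ be the orthogonal projection onto $D^\perp$, and let $\mathcal L$ be the set of $k$-dimensional linear subspaces containing $D$. Translates of members of $\mathcal L$ are called *admissible planes*. The case $p=0$ allows all orientations, $p=1$ gives vertical sections, and $p=k$ gives one fixed orientation. Throughout,
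$$q=k-p+1 .$$
If $E$ is admissible, then $\Pi E$ has dimension $q-1$. Note that $q\le d-p$.

A *population* is a finite Borel measure $\mu$ with compact support in $\mathcal K$. The particles are the sets $K+x$, where $(K,x)$ runs through a Poisson process with intensity $\mu(dK)\,dx$. Their profiles on $L\in\mathcal L$, each observed completely, form a stationary Poisson process. Its law determines, and is determined by, the numbers
$$G_L^\mu(\phi)=\int\int_{L^\perp}\phi\big(K\cap(L+z)\big)\,dz\,\mu(dK). \tag{1}$$
Here $\phi$ ranges over the bounded, translation invariant Borel functions of compact convex sets with $\phi(\emptyset)=0$.

Two populations are *indistinguishable* if the numbers (1) agree for every $L\in\mathcal L$. Their difference is then called an *invisible* signed population. By Fubini's theorem, a compactly supported finite signed measure $\sigma$ is invisible if $\int\phi(K\cap E)\,\sigma(dK)=0$ for all $\phi$ and all admissible $E$.

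Prior knowledge of the particles is expressed by a class $\mathcal O$, and the quantity of interest by a function $\psi$. We assume the following throughout.

**Condition 2.1** The class $\mathcal O\subset\mathcal K$ is nonempty, open and connected. The function $\psi:(0,\infty)^d\to\mathbb R$ is Borel and locally bounded.

We call $\psi$ *identifiable in $\mathcal O$* if indistinguishable populations supported in $\mathcal O$ always give the same value of $\int\psi(W)\,d\mu$. This integral is the expected sum of $\psi(W)$ over the particles in a unit volume. Equivalently, $\int\psi(W)\,d\sigma=0$ for all invisible $\sigma$ supported in $\mathcal O$.

We need one variational formula. Let $s_m$ denote the $m$th elementary symmetric function of a vector, or of the eigenvalues of a matrix, with $s_0=1$. Suppose that, in an open set and in orthonormal coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$, convex bodies $K_\theta$ are given by $y\ge g_\theta(x)$. Suppose also that $g$ is smooth in $(\theta,x)$, and that the bodies vary only in a compact part of this open set. If $\kappa$ is the vector of principal curvatures of the graph, then
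$$\frac{d}{d\theta}W_m(K_\theta)=-\int\frac{\partial g_\theta}{\partial\theta}\,s_m(\kappa)\,dx,\qquad 0\le m\le d-1. \tag{2}$$
For $m=0$ this is clear. For $m\ge1$, curvature measures are locally determined, and the smooth piece contributes the surface integral of $s_{m-1}(\kappa)/m$ to $W_m$ (Schneider 2014, Sect. 4.2). Equation (2) is then the first variation formula of Reilly (1973).

## 3 Section formulas

By Crofton's formula, $W_m(K)$ is proportional to the invariant measure of the $m$-dimensional flats that meet $K$ (Schneider and Weil 2008, Theorem 5.1.1). Such a flat is fixed by $m+1$ points, and an admissible plane can be laid through any $q$ points. This explains the weights. Below, $dL$ is the uniform distribution on $\mathcal L$, and $c$ denotes positive constants that do not depend on $K$.

**Lemma 3.1** *If $1\le\|\alpha\|\le q$, there is a translation invariant Borel function $\phi_\alpha\ge0$ with $\phi_\alpha(\emptyset)=0$ such that*
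$$W(K)^\alpha=\int_{\mathcal L}\int_{L^\perp}\phi_\alpha\big(K\cap(L+z)\big)\,dz\,dL,\qquad K\in\mathcal K. \tag{3}$$
*Consequently, every member of $\mathcal P_q$ is identifiable in $\mathcal K$.*

**Proof** For an $n$-tuple $x$ of points, let $\Delta(x)$ be the $(n-1)$-dimensional volume of its convex hull, with $\Delta=1$ if $n=1$. For $1\le n\le j+1\le N$ and $f\ge0$, the Blaschke–Petkantschin formula states that
$$\int_{(\mathbb R^N)^n}f\,dx=c\int\int_{E^n}f\,\Delta^{N-j}\,dx\,dE, \tag{4}$$
where $dE$ is the invariant measure on $j$-dimensional flats. For $n=j+1$, this is Theorem 7.2.7 of Schneider and Weil (2008). For smaller $n$, apply that theorem both in $\mathbb R^N$ and in $E$, and use their Theorem 7.1.2.

Crofton's formula and (4), with $N=d$ and $j=n-1=m$, give
$$W_m(K)=c\int_{K^{m+1}}\Delta(x)^{m-d}\,\operatorname{vol}_m(K\cap\operatorname{aff}x)^{-m-1}\,dx,$$
where the integrand is taken to be zero if it is undefined. Multiplying such identities, we get
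$$W(K)^\alpha=\int_{K^n}F(x;K)\,dx,\qquad n=\|\alpha\|.$$
The function $F\ge0$ is invariant under joint translations, and depends on $K$ only through $K\cap\operatorname{aff}x$.

Split each point into its components in $D^\perp$ and $D$, and apply (4) to the former, with $N=d-p$ and $j=q-1$. If all points of $x$ lie in an admissible plane $E$, then $F(x;K)=F(x;K\cap E)$. Hence (3) holds with
$$\phi_\alpha(C)=c\int_{C^n}F(x;C)\,\Delta(\Pi x)^{d-k}\,dx,$$
where each point is integrated with respect to $k$-dimensional measure. By monotone convergence, the equality of the numbers (1) for indistinguishable populations extends to $\phi_\alpha$. Integrating over $L$ gives the last claim. □

## 4 Indistinguishable populations

Call $q+1$ points *independent* if their images under $\Pi$ are affinely independent. If sufficiently small balls are placed around such points, every admissible plane misses at least one of the balls. Since $q\le d-p$, every set that lies in no hyperplane contains $q+1$ independent points.

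A boundary point of $K$ is *regular* if three conditions hold: $\partial K$ is smooth near it, the principal curvatures there are positive, and the map $(s_1(\kappa),\dots,s_{d-1}(\kappa))$ has an invertible differential there. The functions $s_0(\kappa),\dots,s_{d-1}(\kappa)$ are then linearly independent on every neighbourhood of the point. A body is *regular* if it has at least one regular point. Put
$$U=\{W(K):K\in\mathcal O\text{ is regular}\}.$$

**Lemma 4.1** *Let $K\in\mathcal O$ be regular. For some $h>0$ there are regular bodies $K_y\in\mathcal O$, depending continuously on vectors $y_*,y_0,\dots,y_q\in\mathbb R^d$ of length at most $h$, such that*
$$W(K_y)=W(K)+y_*+y_0+\dots+y_q .$$
*Moreover, for every admissible plane $E$ there is an $a\in\{0,\dots,q\}$ such that $K_y\cap E$ does not depend on $y_a$.*

**Proof** The regular points form a relatively open subset of $\partial K$ that lies in no hyperplane. Choose independent regular points $z_0,\dots,z_q$ and a further regular point $z_*$. Surround them by disjoint closed balls, so small that some regular point remains uncovered and that no admissible plane meets all of the first $q+1$ balls.

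Near one of these points, write $\partial K$ as the graph of $g$. By linear independence, there are smooth functions $\beta_0,\dots,\beta_{d-1}$ of arbitrarily small support for which the matrix $(\int\beta_i\,s_m(\kappa)\,dx)_{i,m}$ is invertible. Replace $g$ by $g+\sum_i\theta_i\beta_i$. For small $\theta$ this changes $K$ only inside the ball, and preserves convexity because the curvatures are positive. By (2) and the inverse function theorem, the resulting change in $W$ can be used as a parameter instead of $\theta$.

Do this in all $q+2$ balls. By (2), the changes in $W$ add up. An admissible plane misses the ball around some $z_a$, which gives the last claim. □

Regular bodies can be produced by a small cut. For each unit vector $u$, fix a convex body $R_u$ having the origin as a regular point with outer normal $u$. An example is given in the appendix. Let $K[u,h]$ be the cap of points of $K$ within distance $h$ of the supporting hyperplane with outer normal $u$. With $z$ the centroid of this cap, define
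$$K^{u,h}=K\cap(z+h^{-2}R_u).$$
As $z$ is interior to $K$, it is a regular point of $K^{u,h}$. The body $K^{u,h}$ depends continuously on $K$, because intersection is continuous for convex sets whose interiors meet. Furthermore,
$$K\setminus K^{u,h}\subset K[u,2h] \tag{5}$$
for all $h$ below a bound depending only on $u$ and an upper bound for the diameter of $K$. Indeed, $R_u$ contains a ball of some radius $\rho$ touching the origin. Hence $z+h^{-2}R_u$ contains every $x$ with $|x-z|^2\le2\rho h^{-2}\langle z-x,u\rangle$, while $\langle z-x,u\rangle>h$ on $K\setminus K[u,2h]$. It follows from (5) that $K^{u,h}\to K$ as $h\downarrow0$, uniformly on compact subsets of $\mathcal K$.

**Lemma 4.2** *The set $U$ is open in $\mathbb R^d$, connected, and dense in $W(\mathcal O)$.*

**Proof** Openness follows from Lemma 4.1, and density from $K^{u,h}\to K$. Minkowski segments show that $\mathcal K$ is locally path connected. Hence two regular bodies $K_0,K_1\in\mathcal O$ are joined by a path $(K_\theta)$ in $\mathcal O$. For small $h$, $\theta\mapsto W(K_\theta^{u,h})$ is a path in $U$. Its end points lie in balls around $W(K_0)$ and $W(K_1)$ that are contained in $U$. □

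Let $\mathcal N$ be the linear space of images under $W$ of invisible signed populations supported in $\mathcal O$.

**Lemma 4.3** *Let $\nu$ be a finite signed measure with compact support in $U$. If $\int w^\alpha\,d\nu=0$ for all $|\alpha|\le q$, then $\nu\in\mathcal N$.*

**Proof** First, for every compact $C\subset U$ there is an $h>0$ such that
$$\gamma*\tau_0*\dots*\tau_q\in\mathcal N \tag{6}$$
whenever $\gamma$ is a finite signed measure on $C$ and each $\tau_a$ is a finite signed measure of total mass zero on $\{|y|\le h\}$. To see this, split $\gamma$ into finitely many parts, each carried by a ball around some $W(K)$ with the radius given by Lemma 4.1. For one such part, shifted by $-W(K)$, take the image of $\gamma\otimes\tau_0\otimes\dots\otimes\tau_q$ under $y\mapsto K_y$. This signed population is invisible, since $\phi(K_y\cap E)$ is constant in some $y_a$ and $\tau_a$ has mass zero. Its image under $W$ is the required convolution.

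Let $\zeta$ be a smooth probability density supported sufficiently near zero. By (6), the measure $\nu*(\delta_0-\zeta)^{*(q+1)}$ belongs to $\mathcal N$. Its moments of degree at most $q$ vanish, and it differs from $\nu$ by a function in $C_c^\infty(U)$. We may therefore assume that $\nu$ has a density $f\in C_c^\infty(U)$.

On a connected open set, every test function with integral zero is the divergence of a smooth, compactly supported vector field. Fix $\chi\in C_c^\infty(U)$ with integral one and use this fact repeatedly, to get
$$f=\sum_{|\alpha|\le q}c_\alpha\partial^\alpha\chi+\sum_{|\alpha|=q+1}\partial^\alpha f_\alpha,\qquad f_\alpha\in C_c^\infty(U).$$
All $c_\alpha$ vanish. Otherwise, one of minimal degree with $c_\alpha\neq0$ would give $\int w^\alpha f\,dw=\pm\alpha!\,c_\alpha\ne0$.

Finally, let $\upsilon_i$ be the uniform distribution on the segment from $0$ to $he_i$. For smooth $f$,
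$$\partial_if=(\delta_0-\upsilon_i)*\partial_if+h^{-1}(\delta_0-\delta_{he_i})*f .$$
Applying this identity to each of the $q+1$ derivatives writes $\partial^\alpha f_\alpha$ as a sum of terms of the form (6). □

**Lemma 4.4** *If $\psi$ is identifiable in $\mathcal O$, then $\psi=P$ on $W(\mathcal O)$ for a polynomial $P$ of degree at most $q$.*

**Proof** Choose interpolation nodes $w_i\in U$ for the polynomials of degree at most $q$, with Lagrange basis $\ell_i$, and put $P=\sum_i\psi(w_i)\ell_i$. For $w\in U$, Lemma 4.3 applies to $\delta_w-\sum_i\ell_i(w)\delta_{w_i}$. Hence $\psi=P$ on $U$.

Now let $K\in\mathcal O$ be arbitrary. It is the closed convex hull of its exposed points, so it has independent exposed points $z_0,\dots,z_q$. Let $u_a$ be a direction exposing $z_a$. Put $K_\emptyset=K$ and
$$K_\Gamma=\bigcap_{a\in\Gamma}K^{u_a,h},\qquad\emptyset\ne\Gamma\subset\{0,\dots,q\}.$$
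The caps $K[u_a,2h]$ shrink to $z_a$ as $h\downarrow0$. For small $h$ they are disjoint, and every admissible plane misses one of them. By (5), the signed population $\sum_\Gamma(-1)^{|\Gamma|}\delta_{K_\Gamma}$ is then invisible. It is supported in $\mathcal O$, and $K_\Gamma$ is regular for $\Gamma\ne\emptyset$.

For $a\notin\Gamma$ we have $K_\Gamma\cup K_{\{a\}}=K$. Additivity therefore gives $W(K_\Gamma)=W(K)+\sum_{a\in\Gamma}y_a$, with $y_a=W(K_{\{a\}})-W(K)$. So the alternating sum of the values $P(W(K_\Gamma))$ is a difference of order $q+1$, and vanishes. The alternating sum for $\psi$ vanishes by identifiability. The terms with $\Gamma\ne\emptyset$ agree, and hence $\psi(W(K))=P(W(K))$. □

## 5 Classification of the identifiable functions

Lemma 4.4 treats all coordinates of $W$ alike. For plane sections in space, it does not exclude $S^2$ or even $M^3$. To detect the weights, we use Cayley's operator
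$$\Omega=\det\left(\frac{\partial}{\partial t_{ab}}\right),$$
acting on functions of a square matrix $t$.

**Lemma 5.1** *Let $f$ be a bounded Borel function on an open ball $\mathcal T$ of square matrices. Suppose there is a vector $c\ne0$ such that $f$ is unchanged, within $\mathcal T$, when a multiple of $c$ is added to any row. Then $\int f\,\Omega\chi\,dt=0$ for all $\chi\in C_c^\infty(\mathcal T)$.*

**Proof** Put $\mathcal D_a=\sum_bc_b\,\partial/\partial t_{ab}$, and choose $b$ with $c_b\ne0$. By Cramer's rule, $c_b\Omega=\sum_a\mathcal D_a\Omega_{ab}$, where $\Omega_{ab}$ are the cofactors. Each integral $\int f\,\mathcal D_a(\Omega_{ab}\chi)\,dt$ vanishes, because $f$ is constant on segments in the direction of $\mathcal D_a$. □

The next lemma is the main step. It uses the fact that bending a flat face by an amount $\varepsilon$, away from its edges, affects $W_m$ at order $\varepsilon^{m+1}$.

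**Lemma 5.2** *If a polynomial $P$ of degree at most $q$ is identifiable in $\mathcal O$, then all its monomials have weight at most $q$.*

**Proof** Suppose not. Let $\omega$ be the smallest weight above $q$ of a multi-index $\alpha$ with $\partial^\alpha P\not\equiv0$. Among such multi-indices of weight $\omega$, choose $\alpha$ of largest degree $r$, and write $w^\alpha=w_{m_1}\cdots w_{m_r}$. Since $r\le q<\omega$, there are integers $n_l$ with
$$0\le n_l\le m_l,\qquad\sum_{l=1}^r(n_l+1)=q+1 .$$
As $U$ is open and polytopes are dense, there is a polytope $K\in\mathcal O$ with
$$\partial^\alpha P(W(K))\ne0. \tag{7}$$

*Step 1: coordinates.* Since $r\le d$, we can choose distinct facets $F_1,\dots,F_r$ of $K$. If $p\ge1$, we take $F_1$ such that its direction space does not contain $D$, which is possible because $K$ is bounded.

For $l=1,\dots,r$ in turn, choose $n_l+1$ points in the relative interior of $F_l$, so that all $q+1$ points are independent. This can be done one point at a time. The next point has to avoid the sum of $D$ and the affine hull of the earlier points. This flat has dimension at most $k\le d-1$, so the choice is possible unless it is the hyperplane of $F_l$. For $l\ge2$ it is not, because it contains a relative interior point of $F_1$. For $l=1$ and $p\ge1$ it is not, by the choice of $F_1$. For $l=1$ and $p=0$ it is not, because there are at most $n_1\le d-1$ earlier points.

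Let $o_l$ be the first point chosen in $F_l$. Attach to $F_l$ orthonormal coordinates $(x,y)$ with origin $o_l$, such that $F_l\subset\{y=0\}$ and $K\subset\{y\ge0\}$, and such that its chosen points span the coordinate space of $x_1,\dots,x_{n_l}$. Let
$$\mathcal I=\{(l,i):1\le l\le r,\ 0\le i\le n_l\}.$$
On the space of affine functions $\eta$ that are constant along $D$, consider the functionals
$$\Lambda_{l0}\eta=\eta(o_l),\qquad\Lambda_{li}\eta=\partial\eta/\partial x_i\quad(1\le i\le n_l),$$
in the coordinates of $F_l$. They have the same span as the evaluations at the $q+1$ chosen points, and so are linearly independent. Choose $\eta_b$, $b\in\mathcal I$, in that space with $\Lambda_a\eta_b=1_{\{a=b\}}$. For $t\in\mathbb R^{\mathcal I\times\mathcal I}$, put
$$\xi_a=\sum_{b\in\mathcal I}t_{ab}\eta_b .$$

*Step 2: an invisible population.* Take $\rho>0$ so small that, for each $l$, the closed ball of radius $2\rho$ around $o_l$ misses the hyperplanes of all other facets. Choose smooth functions $\beta_0,\dots,\beta_{d-1}$ with compact support in $\{|x|<\rho\}$. Let $\beta_0$ be even with integral one, and let $\beta_i(x)=x_i$ near the support of $\beta_0$ for $i\ge1$.

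Fix $\lambda_1,\dots,\lambda_r>0$. Define $K(\varepsilon,t)$ by replacing, for each $l$, the inequality $y\ge0$ of the facet $F_l$ by
$$y\ge\varepsilon\Big(\tfrac12\lambda_l|x|^2+\sum_{i=0}^{n_l}\beta_i(x)\,\xi_{li}(x,y)\Big). \tag{8}$$
Write $v_l(x)=\sum_i\beta_i(x)\xi_{li}(x,0)$. As (8) is linear in $y$, for small $\varepsilon$ it is equivalent to $y\ge\varepsilon g_{l,\varepsilon}(x)$, where
$$g_{l,\varepsilon}=\frac{\frac12\lambda_l|x|^2+v_l}{1-\varepsilon\sum_i\beta_i\,\partial\xi_{li}/\partial y}.$$
This function equals $\frac12\lambda_l|x|^2$ for $|x|\ge\rho$. As $\varepsilon\downarrow0$, it converges to $\frac12\lambda_l|x|^2+v_l$ with all derivatives in $(t,x)$. It is therefore convex in $x$ for $t$ in a small ball $\mathcal T$ around zero and all small $\varepsilon$. Consequently $K(\varepsilon,t)$ is a convex body. It tends to $K$ uniformly in $t\in\mathcal T$, and so eventually lies in $\mathcal O$. Only the $r$ graphs over $\{|x|<\rho\}$ vary with $t$, and for small $\varepsilon$ no other defining inequality is active near them.

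Let $E$ be admissible. The functions $\eta_b$ factor through $\Pi$, and the affine functions on $\Pi E$ form a space of dimension $q$. Hence $\sum_bc_b\eta_b=0$ on $E$ for some $c\ne0$. By (8), adding a multiple of $c$ to a row of $t$ leaves $K(\varepsilon,t)\cap E$ unchanged. Lemma 5.1 shows that the image of $\Omega\chi(t)\,dt$ under $t\mapsto K(\varepsilon,t)$ is invisible. Thus
$$\int P\big(W(K(\varepsilon,t))\big)\,\Omega\chi(t)\,dt=0,\qquad\chi\in C_c^\infty(\mathcal T). \tag{9}$$

*Step 3: the limit $\varepsilon\downarrow0$.* The principal curvatures of the graph of $g$ are the eigenvalues of $(1+|\nabla g|^2)^{-1/2}(I+\nabla g\nabla g^\top)^{-1}\nabla^2g$. So (2) gives, for $a=(l,i)$ and uniformly on $\mathcal T$,
$$\varepsilon^{-m-1}\frac{\partial W_m(K(\varepsilon,t))}{\partial t_{ab}}\to-\int\beta_i(x)\,\eta_b(x,0)\,s_m(\lambda_lI+\nabla^2v_l)\,dx. \tag{10}$$
Put $w^\varepsilon=W(K(\varepsilon,0))$. Integrating along rays, we find that $\varepsilon^{-m-1}\big(W_m(K(\varepsilon,t))-w^\varepsilon_m\big)$ converges in $C^1(\mathcal T)$ to
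$$Y_m=\sum_{l=1}^rY_{l,m},\qquad Y_{l,m}=-\int_0^1\!\!\int v_l\,s_m(\lambda_lI+\theta\nabla^2v_l)\,dx\,d\theta .$$
Call $\lambda_l$ and the rows $(l,0),\dots,(l,n_l)$ of $t$ the variables of group $l$. Then $Y_{l,m}$ is a homogeneous polynomial of degree $m+1$ in these variables.

Expand $P$ in (9) around $w^\varepsilon$. A term $(W-w^\varepsilon)^\gamma$ with $\|\gamma\|\le q$ is a constant plus a member of $\mathcal P_q$. It contributes nothing, by $\int\Omega\chi\,dt=0$ and Lemma 3.1. Terms with $q<\|\gamma\|<\omega$ are absent, by the choice of $\omega$. Terms with $\|\gamma\|>\omega$ are $o(\varepsilon^\omega)$. Dividing by $\varepsilon^\omega$ and passing to the limit, we get $\int Q(Y)\,\Omega\chi\,dt=0$, where
$$Q(Y)=\sum_{\|\gamma\|=\omega}\frac{\partial^\gamma P(W(K))}{\gamma!}\,Y^\gamma .$$
As $\chi$ is arbitrary, it follows that
$$\Omega\,[Q(Y)]\big|_{t=0}=0\qquad\text{for all }\lambda_1,\dots,\lambda_r>0. \tag{11}$$

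*Step 4: a nonzero coefficient.* The left side of (11) is a polynomial in $\lambda$. We compute the coefficient of $\prod_l\lambda_l^{m_l-n_l}$. Only terms of $Q(Y)$ that are linear in every row of $t$ contribute. The relevant terms therefore have degree $m_l+1$ in the variables of group $l$, for every $l$.

A product of the $Y_{l,m}$ containing such a term has at least one factor from each of the $r$ groups. By the choice of $\alpha$, the degree of $Q$ is at most $r$, so there is exactly one factor from each group. By homogeneity the product is $\prod_lY_{l,m_l}$. Its coefficient in the expansion of $Q(Y)$ is $\partial^\alpha P(W(K))$.

Let $J_l$ be the square matrix of order $d-1$ whose first $n_l$ rows are $\nabla_x\xi_{l1},\dots,\nabla_x\xi_{ln_l}$, and whose other rows are zero. On the support of $\beta_0$, the Hessian of $\sum_{i\ge1}\beta_i(x)\xi_{li}(x,0)$ is $J_l+J_l^\top$. By (10), the part of $Y_{l,m_l}$ that is linear in row $(l,0)$ is therefore
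$$-\xi_{l0}(o_l)\,s_{m_l}(\lambda_lI+J_l+J_l^\top).$$
Since $s_m(\lambda I+J)=\sum_n\binom{d-1-n}{m-n}\lambda^{m-n}s_n(J)$, the required coefficient equals
$$(-1)^r\,\partial^\alpha P(W(K))\,\prod_{l=1}^r\binom{d-1-n_l}{m_l-n_l}\cdot\Omega\prod_{l=1}^r\xi_{l0}(o_l)\,s_{n_l}(J_l+J_l^\top).$$
In the appendix it is shown that
$$\Omega\prod_{l=1}^r\xi_{l0}(o_l)\,s_{n_l}(J_l+J_l^\top)>0. \tag{12}$$
The binomial coefficients are positive because $n_l\le m_l\le d-1$. By (7) the coefficient is nonzero, which contradicts (11). □

It remains to consider the constant term, which corresponds to the number of particles.

**Lemma 5.3** *The constant function $1$ is not identifiable in $\mathcal O$.*

**Proof** Choose orthonormal coordinates whose first $q$ axes lie in $D^\perp$, and fix $K\in\mathcal O$. For $q\times q$ matrices $t$ in a small ball $\mathcal T$ around the identity, put $\Theta_t=\operatorname{diag}(t,I)$ and $K_t=\Theta_t^{-1}K\in\mathcal O$.

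Fix $L\in\mathcal L$. The profile $K_t\cap(L+z)$ is a translate of $\{x\in L:\Theta_tx+z'\in K\}$, where $z'$ is the projection of $\Theta_tz$ onto $(\Theta_tL)^\perp$. If $j_t$ is the Jacobian of the restriction $\Theta_t|_L$, then $z\mapsto z'$ has Jacobian $\det(t)/j_t$. Hence
$$\det(t)\int_{L^\perp}\phi\big(K_t\cap(L+z)\big)\,dz=j_t\int_{(\Theta_tL)^\perp}\phi\big(\{x\in L:\Theta_tx+z'\in K\}\big)\,dz',$$
and the right side depends on $t$ only through $\Theta_t|_L$.

Since $\dim\Pi L=q-1$, there is a $c\ne0$ with $\sum_{b=1}^qc_bx_b=0$ on $L$. Adding a multiple of $c$ to a row of $t$ does not change $\Theta_t|_L$. By Lemma 5.1, the image of $\det(t)\,\Omega\chi(t)\,dt$ under $t\mapsto K_t$ is invisible. As $\Omega\det t=q!$, its total mass is $(-1)^qq!\int\chi\,dt$, which is nonzero for suitable $\chi$. □

The lemmas combine to give the main result.

**Theorem 5.4** *Let $1\le k\le d-1$, $0\le p\le k$ and $q=k-p+1$, and assume Condition 2.1. Then $\psi$ is identifiable in $\mathcal O$ if and only if there is a $P\in\mathcal P_q$ with*
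$$\psi(W(K))=P(W(K))\qquad\text{for all }K\in\mathcal O .$$

**Proof** Sufficiency is Lemma 3.1. If $\psi$ is identifiable, Lemmas 4.4 and 5.2 show that $\psi=P+c$ on $W(\mathcal O)$, with $P\in\mathcal P_q$ and $c$ constant. By Lemma 3.1 the constant $c$ is identifiable as well, so $c=0$ by Lemma 5.3. □

There are thus two possibilities for $\int\psi(W)\,d\mu$. Either (3) provides an unbiased estimator from one randomly oriented admissible plane, or no estimator based on the profile process is consistent for all populations in $\mathcal O$.

The next theorem is the counterpart for joint distributions. On the open dense subset $U$ of $W(\mathcal O)$, finitely many moment equations are the only restrictions on the difference between two indistinguishable populations.

**Theorem 5.5** *Let $\mathcal O$ and $q$ be as in Theorem 5.4, and let $\nu$ be a finite signed measure with compact support in $U$. There are indistinguishable populations $\mu_0,\mu_1$ in $\mathcal O$ with*
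$$\mu_1\circ W^{-1}-\mu_0\circ W^{-1}=\nu$$
*if and only if $\int P\,d\nu=0$ for all $P\in\mathcal P_q$.*

**Proof** Necessity is Lemma 3.1. For sufficiency, let $\mathcal N_U$ consist of the members of $\mathcal N$ with compact support in $U$. Let $\mathcal O'$ be a component of the open set $\mathcal O\cap W^{-1}(U)$; it satisfies Condition 2.1. A polynomial of degree at most $q$ that annihilates $\mathcal N_U$ is identifiable in $\mathcal O'$. Since $W(\mathcal O')$ has interior points, Theorem 5.4 shows that it belongs to $\mathcal P_q$, and so it annihilates $\nu$. By finite-dimensional linear algebra, some $\nu'\in\mathcal N_U$ has the same moments of degree at most $q$ as $\nu$. Lemma 4.3 gives $\nu-\nu'\in\mathcal N$, and hence $\nu\in\mathcal N$. □

In applications one usually reports weighted means, which are ratios of totals.

**Corollary 5.6** *Let $\mathcal O$, $\psi_1$ and $\psi_2>0$ satisfy Condition 2.1, and suppose that $\psi_1/\psi_2$ is not constant on $W(\mathcal O)$. The ratio $\int\psi_1(W)\,d\mu\big/\int\psi_2(W)\,d\mu$ agrees for all pairs of indistinguishable nonzero populations in $\mathcal O$ if and only if both $\psi_1$ and $\psi_2$ coincide on $W(\mathcal O)$ with members of $\mathcal P_q$.*

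**Proof** Only necessity needs proof. Let $(a_0,b_0)$ and $(a_1,b_1)$ be the numerators and denominators for two indistinguishable populations. Add $\theta\delta_K$ to both, with $\theta>0$ and $K\in\mathcal O$, and equate the ratios. After clearing denominators, the coefficient of $\theta$ gives
$$(a_0-a_1)\,\psi_2(W(K))=(b_0-b_1)\,\psi_1(W(K)).$$
Since $\psi_1/\psi_2$ is not constant, $a_0=a_1$ and $b_0=b_1$. Now apply Theorem 5.4. □

This has three consequences for a nonconstant quantity $T=\psi(W)$, when the weights are positive, locally bounded Borel functions of $W$.

First, the unweighted mean of $T$ is never identifiable, since $1\notin\mathcal P_q$. Second, no weighted distribution function of $T$ is identifiable at a point $t$ for which both $T\le t$ and $T>t$ occur in $\mathcal O$. Otherwise $1_{\{T\le t\}}$ would be continuous on the connected set $\mathcal O$.

Third, let $d=3$ and $\mathcal O=\mathcal K$. Then no nonconstant scale invariant $T$, such as sphericity, has an identifiable weighted mean. Indeed, the monomials $M$, $S$, $V$, $VS$, $V^2$, $V^3$ scale with the distinct powers $1,2,3,5,6,9$. Comparing powers in $\psi_1=T\psi_2$ under dilation forces $T$ to be constant.

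## 6 Application to oriented cylinders

Consider vertical cylinders with height $H$ and a convex base of area $A$ and perimeter $B$. The volume is $AH$ and the surface area is $2A+BH$. A population is now a finite, compactly supported measure on pairs of a base and a positive height. A vertical plane shows rectangles, with squared half-width $Z$ and height $H$. Identifiability is defined as before. For circular bases this is the model of McGarrity et al. (2014), in which the whole population can be recovered.

**Theorem 6.1** *Let the bases range over a nonempty connected open class of planar convex bodies, and let $\psi$ be Borel and locally bounded on $(0,\infty)^3$. The total of $\psi(A,B,H)$ per unit volume is identifiable from vertical planes of all orientations if and only if, on this class,*
$$\psi(A,B,H)=c_1(H)\,A+c_2(H)\,A^2+c_3(H)\,B \tag{13}$$
*for some functions $c_1,c_2,c_3$. It is identifiable from vertical planes of one fixed orientation if and only if (13) holds with $c_2=c_3=0$.*

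**Proof** For necessity, consider populations with a single height and apply Theorem 5.4 to the bases, with $d=2$, $k=1$, and $p=0$ or $p=1$.

Conversely, evaluate (13) at three bases with linearly independent vectors $(A,A^2,B)$. This shows that the $c_i$ are Borel and locally bounded. Integrate over the lines meeting a base, with Lebesgue measure for their position and the uniform distribution for their direction. By Crofton's chord formulas (Santaló 1976, Chap. 4), the integrals of $2Z^{1/2}$, $\frac{8\pi}3Z^{3/2}$ and $\pi$ are $A$, $A^2$ and $B$. The first identity also holds for each fixed direction. Since $H$ is observed, these identities can be multiplied by $c_i(H)$ and integrated over the population. □

Suppose that the population is invariant under rotations about the vertical axis, and let $g$ be the law of the observed pair $(Z,H)$. The proof shows that the volume-weighted mean volume is
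$$\frac{4\pi}{3}\,\frac{E_g[Z^{3/2}H^2]}{E_g[Z^{1/2}H]},$$
whatever the shape of the convex bases. Based on $n$ independent profiles, the corresponding ratio of sample means converges at rate $n^{-1/2}$. The volume-weighted height distribution and the surface area per unit volume are identifiable too.

On the other hand, the proof of Corollary 5.6 applies unchanged to cylinders. When all convex bases are allowed, the unweighted distribution functions of volume, surface area and even height are therefore not identifiable at any positive point. Neither is the volume-weighted mean surface area, which involves $ABH^2$.

The following example shows that the ambiguity can be substantial for the Gamma reference families of Jongbloed et al. (2021). The populations do not have compact support, but (1) remains finite. Take elliptic bases $\{x:x^\top\Sigma^{-1}x\le1\}$, with independent heights. In direction $u$, the central chord has squared half-length $X=1/(u^\top\Sigma^{-1}u)$. The chords in this direction are distributed like those of a disc with squared radius $X$, and the ellipse is hit $A/(\pi X)$ times as often as that disc. So the sections are those of circular cylinders whose area-weighted squared radius has the area-weighted law of $X$.

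Let the area-weighted law of $\Sigma$ be Wishart with $2a+3$ degrees of freedom and scale matrix $I/2$, where $a>0$. Write $\operatorname{Gamma}(a,s)$ for the Gamma law with shape $a$ and scale $s$. For every $u$, we then have $X\sim\frac12\chi^2_{2a+2}$, and $4\det\Sigma$ is a product of independent $\chi^2_{2a+3}$ and $\chi^2_{2a+2}$ variables (Muirhead 1982, Sect. 3.2). By the duplication formula, $A/\pi=\sqrt{\det\Sigma}\sim\operatorname{Gamma}(2a+2,\frac12)$.

After removing the weighting, the circular model fits exactly with squared radius $\operatorname{Gamma}(a,1)$, while the true law of $A/\pi$ is $\operatorname{Gamma}(2a+1,\frac12)$. For $a=1$, the fitted density is largest at zero, where the true density vanishes.

## 7 Discussion

For unmatched sections of convex particles, the identifiable functions of the intrinsic volumes form a finite-dimensional space, which depends on the design only through $k-p$. The negative results carry over to any larger class of particles containing an open set of convex bodies.

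The theorems concern exact identification throughout a class. They do not give the length of the interval of values compatible with one particular section law, and this interval may be short when the class is small. Finding such bounds would quantify how sensitive the estimators of Jongbloed et al. (2021) are to noncircular bases.

Two extensions are left open. Matched sections carry more information, as the disector of Sterio (1984) shows for the number of particles, and they require a separate classification. For anisotropic materials, one would also like to replace $W$ by a list of Minkowski tensors. The computation in the appendix uses the reflection symmetry of $s_m$, so that case needs a further argument.

## A Computational details

To construct $R_u$, let $g(x)=\sum_{i=1}^{d-1}(ix_i^2/2+x_i^3/6)$. Near zero, the principal curvatures of its graph are $i+x_i+O(|x|^2)$. They are positive and distinct. Up to sign, the Jacobian of $(s_1(\kappa),\dots,s_{d-1}(\kappa))$ at zero is therefore a nonzero Vandermonde determinant. A suitable rotation of $\{(x,y):|x|\le\frac12,\ g(x)\le y\le1\}$ serves as $R_u$.

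We now prove (12). The polynomial in (12) is homogeneous of degree $q+1$ in $t$, so $\Omega$ sees only its part that is linear in every row. Moreover, permuting the rows of $t$ in the polynomial multiplies the result by the sign of the permutation. For each $l$, we may thus replace $s_{n_l}(J_l+J_l^\top)$ by its multilinear part, averaged with signs over the permutations of the first $n_l$ rows of $J_l$.

Write $n=n_l\ge1$ and $J=J_l$. The resulting expression is an alternating $n$-linear form in these rows, and hence a linear combination of their $n\times n$ minors. Changing the sign of a column $j>n$ of $J$ conjugates $J+J^\top$ by a reflection, because row $j$ of $J$ is zero. So the form is invariant under each such sign change. Only the leading minor can occur, and the form equals
$$c_n\det(J_{ij})_{i,j\le n}.$$

To find the sign of $c_n$, restrict $J$ to its leading $n\times n$ block and put $f(J)=\det(J+J^\top)$. Applying $\det(\partial)$, with $\partial=(\partial/\partial J_{ij})$, gives $n!\,c_n=\det(\partial)f$. The derivatives $\partial/\partial J_{ij}$ and $\partial/\partial J_{ji}$ act identically on $f$ and on all its derivatives. Therefore
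$$n!\,c_n=2^{-n}\det(\partial+\partial^\top)f=2^{-n}f(\partial)f=2^{-n}\sum_\gamma\gamma!\,f_\gamma^2>0,$$
where $f_\gamma$ are the coefficients of the nonzero homogeneous polynomial $f$. For $n=0$, put $c_0=1$.

By the choice of the functions $\eta_b$, we have $\xi_{l0}(o_l)=t_{(l,0),(l,0)}$ and $(J_l)_{ij}=t_{(l,i),(l,j)}$ for $1\le i,j\le n_l$. The left side of (12) thus equals
$$\Big(\prod_lc_{n_l}\Big)\;\Omega\prod_lt_{(l,0),(l,0)}\det\big(t_{(l,i),(l,j)}\big)_{1\le i,j\le n_l}.$$
The polynomial to which $\Omega$ is applied is a sum of $\prod_ln_l!$ of the signed monomials of $\det t$, and $\Omega$ maps each of these to one. Hence the left side of (12) is $\prod_ln_l!\,c_{n_l}>0$.

## References

Baddeley A, Jensen EBV (2005) Stereology for statisticians. Chapman & Hall/CRC, Boca Raton

Baddeley AJ, Gundersen HJG, Cruz-Orive LM (1986) Estimation of surface area from vertical sections. J Microsc 142:259–276

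Cruz-Orive LM (1976) Particle size-shape distributions: the general spheroid problem. I. Mathematical model. J Microsc 107:235–253

Cruz-Orive LM (2005) A new stereological principle for test lines in three-dimensional space. J Microsc 219:18–28

Dare E, Kiderlen M (2023) Rotational Crofton formulae with a fixed subspace. arXiv:2308.11972

Grinberg EL (1985) On images of Radon transforms. Duke Math J 52:939–972

Gundersen HJG, Jensen EB (1985) Stereological estimation of the volume-weighted mean volume of arbitrary particles observed on random sections. J Microsc 138:127–142

Jensen EBV (1998) Local stereology. World Scientific, Singapore

Jensen EB, Gundersen HJG (1985) The stereological estimation of moments of particle volume. J Appl Probab 22:82–98

John F (1938) The ultrahyperbolic differential equation with four independent variables. Duke Math J 4:300–322

Jongbloed G, McGarrity KS, Sietsma J (2021) Smooth estimation of size distributions in an oriented cylinder model. TEST 30:505–526

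Mallows CL, Clark JMC (1970) Linear-intercept distributions do not characterize plane sets. J Appl Probab 7:240–244

McGarrity KS, Sietsma J, Jongbloed G (2014) Nonparametric inference in a stereological model with oriented cylinders applied to dual phase steel. Ann Appl Stat 8:2538–2566

Moran PAP (1972) The probabilistic basis of stereology. Adv Appl Probab 4(Suppl):69–91

Muirhead RJ (1982) Aspects of multivariate statistical theory. Wiley, New York

Ohser J, Mücklich F (2000) Statistical analysis of microstructures in materials science. Wiley, Chichester

Reilly RC (1973) Variational properties of functions of the mean curvatures for hypersurfaces in space forms. J Differ Geom 8:465–477

Santaló LA (1976) Integral geometry and geometric probability. Addison-Wesley, Reading

Schneider R (2014) Convex bodies: the Brunn–Minkowski theory, 2nd edn. Cambridge University Press, Cambridge

Schneider R, Weil W (2008) Stochastic and integral geometry. Springer, Berlin

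Sterio DC (1984) The unbiased estimation of number and sizes of arbitrary particles using the disector. J Microsc 134:127–136

van der Jagt T, Jongbloed G, Vittorietti M (2023) Stereological determination of particle size distributions for similar convex bodies. arXiv:2305.02856

Wicksell SD (1925) The corpuscle problem: a mathematical study of a biometric problem. Biometrika 17:84–99
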